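# Lower bounds on the cost of an iteration of the dual algorithm for the minimum covering ball problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavaleiro and Alizadeh (2017a) reduced the cost of a directional search in the Dearing–Zeck algorithm for the minimum covering ball in $\mathbb R^n$ to $O(n^2)$ operations. This gives $O(n^2)$ per iteration on average over a run. We prove that this average is optimal for deterministic exact-arithmetic implementations that see each point only when it enters. We then show that a deterministic exact implementation that computes the iterates, and stores any $O(n^2)$ semialgebraic functions of the support set, needs $\Omega(n^\omega)$ operations for some iteration. Here $\omega$ is the exponent of matrix multiplication. Finally, under the combinatorial clique hypothesis, a combinatorial implementation needs time $n^{3-o(1)}$ in the worst case just to find the next support set, even after polynomial preprocessing.

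## 1 Introduction

Let $\mathcal P$ be a finite subset of $\mathbb R^n$. Its minimum covering ball $MB(\mathcal P)$ has the center $x$ and radius $r$ that solve
$$\min\ r\quad\text{s.t.}\quad \|p-x\|\le r,\quad p\in\mathcal P .$$
This ball is determined by a *support set* of at most $n+1$ points.

The dual algorithm of Dearing and Zeck (2009) moves from one support set to the next. An iteration inserts an uncovered point and then performs directional searches, each of which, except the last, removes a point. Cavaleiro and Alizadeh (2017a) used orthogonal projections and QR updates to do a search in $O(n^2)$ operations. They state this as the cost of an iteration, but their count covers one search. An iteration may contain up to order $n$ searches, as the description of their later algorithm allows (Cavaleiro and Alizadeh 2018). The quadratic bound does hold on average: a run started from two points removes no more points than it inserts, so it has at most twice as many searches as iterations.

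Known lower bounds for methods of this kind concern the number of iterations. For Wolfe's closely related method, exponential examples were given by De Loera et al. (2018) and by Disser and Mosis (2026).

The cost of a single step has been studied for dynamic matrix problems. Frandsen et al. (2001) and Clifford et al. (2015) gave unconditional bounds for problems such as matrix-vector multiplication, and van den Brand et al. (2019) gave conditional bounds for maintaining an inverse. There the updates and queries are chosen freely from outside. Within an iteration of the dual algorithm, by contrast, all updates are dictated by one entering point. On the side of upper bounds, van den Brand (2021) showed that a simplex pivot takes $O(n^{1.529})$ operations once a linear program with $O(n)$ rows and columns has been preprocessed. We know of no earlier lower bound on the cost of an iteration of the Dearing–Zeck algorithm.

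In this paper we ask whether the quadratic average can be lowered, and whether some other factorization or data structure can make it a worst-case bound. We prove three results.

- **The average is optimal on-line** (Theorem 1). A deterministic exact implementation that sees each point only when it enters can be forced to read $n(n-1)/2$ stored numbers in every iteration of an arbitrarily long run. Its memory is unlimited, and it only has to name the new support set.
- **One iteration is as hard as matrix multiplication** (Theorem 2). Suppose a deterministic exact implementation computes the end point of each search, and is given for free $M$ semialgebraic functions of the support set, where $n^2\le M\le n^{5/2}$. Then some iteration takes $\Omega((n^5/M)^{\omega/3})$ operations. With $O(n^2)$ memory, such an implementation cannot have an $O(n^2)$ worst-case iteration unless $\omega=2$.
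- **The next support set alone detects cliques** (Theorem 3). Under the combinatorial clique hypothesis, no combinatorial word-RAM algorithm with polynomial preprocessing always finds it in time $O(n^{3-\delta})$, for any $\delta>0$.

We do not prove an unconditional superquadratic bound. Whether $\omega=2$ is open; a recent preprint gives $\omega\le 9/4$ (OpenAI 2026a).

Section 2 describes the algorithm and the model of computation, and Section 3 proves the quadratic bound. In Section 4 we construct iterations with many searches, which Sections 5 and 6 use for the other two bounds. Section 7 shows, by known techniques, that $O(n^{2.53})$ operations always suffice for an iteration.

The worst case matters in the application that motivated Cavaleiro and Alizadeh, a branch and bound method for the minimum $k$-covering ball (Cavaleiro and Alizadeh 2017b). The children of a node start from the same support set with different entering points. The same points can thus be removed once per child, and the averaging argument fails. Our hard instances have this form: one support set and many entering points.

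## 2 The dual algorithm and its implementations

The *circumcenter* of an affinely independent set $\mathcal S$ is the point of $\operatorname{aff}(\mathcal S)$ equidistant from all points of $\mathcal S$. We call $\mathcal S$ a *support set* if its circumcenter lies in the relative interior of $\operatorname{conv}(\mathcal S)$. The circumcenter is then the center of $MB(\mathcal S)$.

### 2.1 Iteration

An iteration starts from a support set $\mathcal S$ with center $x$.

1. *Selection.* A point $p$ outside $MB(\mathcal S)$ is chosen. We never charge for this step.
2. *Exchange.* If $\mathcal S\cup\{p\}$ is affinely dependent, one point of $\mathcal S$ is removed. It is chosen so that the remaining points and $p$ are affinely independent and contain $x$ in their convex hull.
3. *Directional searches.* Let $\mathcal S'$ consist of the points of $\mathcal S$ still present. The point $x$ moves straight towards the circumcenter of $\mathcal S'\cup\{p\}$. If this set is a support set, $x$ reaches its center and the iteration ends. Otherwise $x$ stops on a facet of $\operatorname{conv}(\mathcal S'\cup\{p\})$. The opposite vertex, which belongs to $\mathcal S'$, is removed and a new search begins.

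The end points of the searches are the *iterates*, and the barycentric coordinates of $x$ are its *weights*. During Step 3:

- $x$ stays equidistant from the points of $\mathcal S'$;
- the weights are nonnegative, and a point is removed only when its weight is zero;
- the weight of $p$ increases as $x$ moves, until $p$ is as close to $x$ as the points of $\mathcal S'$ are.

Ties may be broken in any way. Each removal counts as one search, possibly of length zero.

### 2.2 Implementations

In Sections 3 and 5 an iteration is carried out by a *computation tree*. This is a finite deterministic branching program over the reals with exact operations $+,-,\times,\div,\sqrt{\ }$ and comparisons. Each operation has at most two operands, which are inputs, earlier results or real constants. The cost of a run is its number of operations. Any program with these operations whose running time is bounded in terms of $n$ unrolls into such a tree.

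We model the data inherited from earlier iterations in two ways.

**Definition 1 (On-line implementation).** Before each iteration, an *on-line implementation* chooses a tree, depending in any way on the initial support set and the earlier entering points. The tree has input $p$ and names the new support set. Its constants are the *stored numbers*.

**Definition 2 (Implementation with memory $M$).** Such an implementation consists of a semialgebraic map $\mu$ from ordered support sets to $\mathbb R^M$, evaluated at no cost, and one tree for each size of $\mathcal S$. The tree has inputs $\mathcal S$, $\mu(\mathcal S)$ and $p$, and it outputs the iterates.

Everything that a computation tree can compute from $\mathcal S$ is semialgebraic. So $\mu$ may include QR and Cholesky factors, inverses, and products of these. We use standard facts on semialgebraic sets and functions from Bochnak et al. (1998).

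## 3 A lower bound for a single directional search

We show that deciding which point leaves requires enough stored numbers to determine a complete flag of subspaces. Counting parameters to defeat preprocessing is a classical device (Winograd 1970). Descending through the faces of a polyhedron is an idea found in Rabin (1972) and Grigoriev et al. (1996).

A subspace is *defined over* a field $\mathbb F\subseteq\mathbb R$ if it has a basis with entries in $\mathbb F$.

**Lemma 1.** Let $a_1,\dots,a_n$ be a basis of $\mathbb R^n$. Let $C_j$ be the cone, and $L_j$ the subspace, generated by $a_1,\dots,a_j$. Suppose $C_n$ is a finite union of closed semialgebraic sets $D$, each described by polynomials over a real closed field $\mathbb F_D\subseteq\mathbb R$. Then, for one of these sets, all of $L_1,\dots,L_n$ are defined over $\mathbb F_D$.

*Proof.* We show by downward induction that $C_j$ is covered by those $D$ for which $L_j,\dots,L_n$ are defined over $\mathbb F_D$. This is clear for $j=n$.

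Suppose it holds for some $j\ge2$. Among these sets, keep those whose intersection with $C_{j-1}$ has nonempty interior in $L_{j-1}$. They still cover $C_{j-1}$, because they are closed and the discarded sets are nowhere dense in it.

Let $D$ be a set that we kept, and take coordinates on $L_j$ from a basis over $\mathbb F_D$. Since $D\cap L_j\subseteq C_j$, the set $D\cap C_{j-1}$ lies in the boundary of $D\cap L_j$ relative to $L_j$. The product of the nonzero polynomials describing $D\cap L_j$ vanishes on this boundary, hence on all of $L_{j-1}$. So the linear equation of $L_{j-1}$ is a factor of a nonzero polynomial over $\mathbb F_D$. If we scale one of its coefficients to $1$, the others are real and algebraic over $\mathbb F_D$, so they belong to $\mathbb F_D$. ∎

Now let $\mathcal S=\{p_0,\dots,p_n\}$ be a support set in $\mathbb R^n$ with center $x$ and radius $r$. We use the following notation:

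- $\Sigma$ is the boundary sphere of $MB(\mathcal S)$;
- $C$ is the cone generated by the basis $x-p_1,\dots,x-p_n$;
- $\mathcal E$ is the set of uncovered points $p$ for which the iteration ends with $\{p,p_1,\dots,p_n\}$.

Since $\mathcal S$ has $n+1$ points, Step 2 always removes one. For $p\in\mathcal E$ it must remove $p_0$, and there is exactly one search.

**Lemma 2.** Let $y\in\Sigma$. If $y$ is in the closure of $\mathcal E$, then $y-x\in C$. If $y-x$ is in the interior of $C$, then all uncovered points close enough to $y$ belong to $\mathcal E$.

*Proof.* For $p\in\mathcal E$, Step 2 gives $x\in\operatorname{conv}\{p,p_1,\dots,p_n\}$. This passes to the limit $p\to y$. The weight of $y$ is positive, because $x\notin\operatorname{conv}\{p_1,\dots,p_n\}$. Hence $y-x\in C$.

In the same way, if Step 2 removes $p_i$, then $p-x$ lies in the cone generated by the vectors $x-p_j$, $j\ne i$. These $n+1$ cones meet only along their boundaries, since $x$ is interior to $\operatorname{conv}(\mathcal S)$. So if $y-x$ is interior to $C$ and $p$ is close to $y$, Step 2 removes $p_0$. Moreover, $x$ is the circumcenter of $\{y,p_1,\dots,p_n\}$ and is interior to its convex hull. By continuity $\{p,p_1,\dots,p_n\}$ is a support set, and the iteration ends with it. ∎

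**Theorem 1.** For every $n\ge2$ there is an initial support set in $\mathbb R^n$ with the following property. For every on-line implementation there is an infinite sequence of entering points such that each iteration has one directional search and reads at least $n(n-1)/2$ stored numbers. In particular, each iteration costs at least $n(n-1)/4$ operations.

*Proof.* Call a support set of $n+1$ points *generic* if its $n(n+1)$ coordinates are algebraically independent over $\mathbb Q$. A suitable small perturbation of a regular simplex is generic. It suffices to find, for each generic $\mathcal S$ and each tree, a point $p\in\mathcal E$ that has the stated cost and leads to a generic support set.

Consider the leaves that announce $\{p,p_1,\dots,p_n\}$. For each of them, let $U$ be the interior of the set of uncovered points that reach it, and put
$$D=\{\alpha(y-x):\ \alpha\ge0,\ y\in\overline U\cap\Sigma\}.$$
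Let $\mathbb F_D$ be the real closure of the field generated by $r$, the coordinates of $x$, and the constants on the path to the leaf. The set $D$ is closed, and by quantifier elimination it is described by polynomials over $\mathbb F_D$.

The finitely many sets $U$ lie in $\mathcal E$, and their union is dense in the interior of $\mathcal E$. By Lemma 2, the union of the sets $D$ is therefore $C$. Apply Lemma 1 to the nonempty sets $D$, with $a_j=x-p_j$. We obtain a leaf with $U\ne\emptyset$ for which every $L_j$ is defined over $\mathbb F_D$.

Suppose its path uses $m$ constants. Then $\mathbb F_D$ has transcendence degree at most $m+n+1$. For $j\ge1$, the point $p_j$ lies on the sphere $\Sigma\cap(x+L_j)$, which has dimension $j-1$ and equations over $\mathbb F_D$. Adjoining its coordinates raises the transcendence degree by at most $j-1$. Adjoining those of $p_0\in\Sigma$ raises it by at most $n-1$. Thus
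$$n(n+1)\le (m+n+1)+\frac{n(n-1)}2+(n-1),$$
that is, $m\ge n(n-1)/2$.

Finally, since $U$ is open, we can choose $p\in U$ with coordinates algebraically independent over those of $\mathcal S$. The new support set is then generic. ∎

The implementation of Cavaleiro and Alizadeh is on-line, so its cost per search is optimal in this class up to a constant factor.

## 4 Iterations with many directional searches

We now build support sets whose weights follow a prescribed linear system. Two distant points carry almost all the weight, and the weight of the entering point serves as time.

Take vectors $u_1,\dots,u_N,v\in\mathbb R^d$, a vector $b\in\mathbb R^N$, and numbers $\tau\ge1$ and $K\ge10$. Put $G_{ij}=u_i^Tu_j$, $c_j=u_j^Tv$ and $R=K^5$. Assume that
$$\|G-I\|\le\tfrac12,\qquad \max\{N,\ \tau+1,\ \|b\|,\ \|c\|,\ \|v\|\}\le K,\qquad G^{-1}b>0. \tag{1}$$
Define points of $\mathbb R^{d+2}$ by
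$$o_\pm=(\pm R,0,0),\qquad p_j=(h_j,u_j,0),\qquad p=(0,v,R+\tau), \tag{2}$$
where $h_j=(R^2-\|u_j\|^2+2b_j/R)^{1/2}$. The set $\mathcal S=\{o_+,o_-,p_1,\dots,p_N\}$ does not depend on $v$.

We write $t/R$ for the weight of $p$ and $\lambda_j/R$ for the weight of $p_j$, with $\lambda_j=0$ after $p_j$ is removed. A point counts as present up to and including the moment of its removal.

**Lemma 3.** The set $\mathcal S$ is a support set and $p$ is uncovered. When $p$ enters, Step 2 removes nothing, the points $o_\pm$ are never removed, and the iteration ends at a time $t$ with $|t-\tau|<1/4$. Throughout the iteration, $\|\lambda\|\le4K^2$ and
$$x=\frac1R\Big(0,\ \sum_j\lambda_ju_j+tv,\ t(R+\tau)\Big), \tag{3}$$
$$(G\lambda)_j=b_j-tc_j\quad\text{whenever $p_j$ is present.} \tag{4}$$

*Proof.* The $u_j$ are linearly independent, so $\mathcal S\cup\{p\}$ is affinely independent. A point equidistant from $o_+$ and $o_-$ has first coordinate zero, which gives (3). For such a point $x$ and any $z$, put
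$$\Delta(z)=\|z-x\|^2-\|o_+-x\|^2=\|z\|^2-R^2-2z^Tx .$$
Then $\Delta(p_j)=2(b_j-tc_j-(G\lambda)_j)/R$. So (4) says exactly that $p_j$ is as far from $x$ as $o_\pm$ are.

Suppose $0\le t\le\tau+1$. Principal submatrices of $G$ have eigenvalues at least $1/2$, so (4) gives $\|\lambda\|\le2(K+K^2)\le4K^2$. The weights of $o_\pm$ are
$$\frac12\Big(1-\frac{t+\sum_j\lambda_j}{R}\mp\frac{\sum_j\lambda_jh_j}{R^2}\Big).$$
Since $h_j\le2R$ and $\sum_j|\lambda_j|\le4K^3$, they are at least $(1-13K^{-2})/2>0$. Taking $t=0$ and $\lambda=G^{-1}b$ shows that $\mathcal S$ is a support set. The same bound shows that neither of $o_\pm$ is removed while $t\le\tau+1$.

Finally,
$$\frac{\Delta(p)}{2R}=\tau-t+\frac{\|v\|^2+\tau^2-4t\tau}{2R}-\frac{c^T\lambda+t\|v\|^2+t\tau^2}{R^2}.$$
This differs from $\tau-t$ by at most $4K^{-3}<1/4$. So $p$ is uncovered at $t=0$, and $\Delta(p)$ reaches zero at a time within $1/4$ of $\tau$. ∎

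We write $a_+=\max\{a,0\}$.

**Lemma 4.** Let $\gamma\ge0$, and suppose $|\lambda_j-(\beta-\gamma t)|\le\eta$ whenever $p_j$ is present. Then $p_j$ is present when $\beta-\gamma t>\eta$ and absent when $\beta-\gamma t<-\eta$. At all times, $|\lambda_j-(\beta-\gamma t)_+|\le\eta$.

*Proof.* While $p_j$ is present, $\lambda_j\ge0$. Hence $\beta-\gamma t\ge-\eta$, and the last inequality holds. At the moment of removal $\lambda_j=0$, so $\beta-\gamma t\le\eta$ then and at all later times. ∎

For example, take $u_j=e_j$ and $b_j=j$, let $v$ be the all-ones vector $\mathbf 1$, and let $\tau=N+1$ and $K=10N^2$. A single iteration in dimension $n=N+2$ removes $p_1,\dots,p_N$ in turn, and the implementation of Cavaleiro and Alizadeh takes $\Theta(n^3)$ operations. This instance is easy to solve by other means. The next two sections perturb $G$ to obtain instances that are not.

## 5 A lower bound via matrix multiplication

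The idea is to hide many matrix products in one support set, with more entries in total than the memory can hold. The entering point selects one product, and the iterates reveal it column by column.

A bilinear form has *rank one* if it is a product of two linear forms, one in each argument. The *border rank* of a space of bilinear forms is the least $\rho$ such that the space is a limit of spaces, each contained in the span of $\rho$ rank-one forms. We take border rank over $\mathbb C$; the exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$. We use two known results.

- *The asymptotic sum inequality* (Schönhage 1981; Bürgisser et al. 1997, Chapters 15 and 20). The entries of $m$ products of an $a\times w$ by a $w\times a$ matrix, in disjoint variables and with $a\ge2$, span a space of border rank at least $m(a^2w)^{\omega/3}$.
- *Borel's fixed point theorem* (Borel 1991, Theorem 10.4). A connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point.

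Let $k\ge4$ be even. For $q=1,\dots,g$, let $\dot A_q$ and $\dot B_q$ be matrices of variables, of sizes $k\times w$ and $w\times k$. Let $\mathcal W$ be the span of the $gk^2$ entries of the products $\dot A_q\dot B_q$. The next lemma says that large subspaces of $\mathcal W$ remain hard. The use of fixed points for border rank bounds follows Landsberg and Michałek (2017).

**Lemma 5.** A subspace $\mathcal U\subseteq\mathcal W$ of codimension at most $gk^2/8$ has border rank at least $\frac g2(k^2w/4)^{\omega/3}$.

*Proof.* Consider the substitutions $\dot A_q\mapsto L_q\dot A_q$ and $\dot B_q\mapsto\dot B_q(L'_q)^T$, where $L_q$ and $L'_q$ are invertible lower triangular matrices. They form a connected solvable group that preserves $\mathcal W$ and preserves border rank. The closure of the orbit of $\mathcal U$ in the Grassmannian therefore contains a fixed subspace $\mathcal U_0$. Its border rank is at most that of $\mathcal U$.

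The diagonal matrices act on the $gk^2$ entries by distinct characters, so $\mathcal U_0$ is spanned by entries. By triangular invariance, if it contains entry $(i,j)$ of a product, it contains all entries $(i',j')$ of that product with $i'\le i$ and $j'\le j$.

If entry $(k/2,k/2)$ of a product is missing from $\mathcal U_0$, then more than $k^2/4$ of its entries are missing. This can happen for at most $g/2$ products. For all other products, $\mathcal U_0$ contains the upper left $k/2\times k/2$ block. The asymptotic sum inequality finishes the proof. ∎

We now define the instance. Assume $gw\le k$. The $N\le3k+1$ indices are:

- *clocks* $0,1,\dots,k$, where $X$ denotes the clocks $1,\dots,k$;
- groups $Y_1,\dots,Y_g$, each of size $w$;
- a group $Z$ of size $k$.

The parameter is $\theta=(A,B)$, a list of real $k\times w$ matrices $A_q$ and $w\times k$ matrices $B_q$. Let $G$ agree with the identity except for the blocks
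$$G_{Z,Y_q}=-A_q,\qquad G_{Y_q,X}=-B_q\qquad(q=1,\dots,g)$$
and their transposes. Let $b$ equal $i+2$ at clock $i$, and $1$ elsewhere. For each $q$, let $c^{(q)}$ equal $0$ on $Y_q\cup Z$, and $1$ elsewhere. Put $\tau=k+3$ and $K=10k^2$. With $H=(G-I/4)^{1/2}$, these data are realized by
$$u_j=(e_j/2,\ He_j),\qquad v^{(q)}=(0,\ H^{-1}c^{(q)}).$$

Restrict $\theta$ to an open ball $\Theta$ around $0$ on which (1) holds and $4K^2\|G-I\|\le1/4$. Then (2) gives a support set $\mathcal S(\theta)$ and entering points $p^{(1)}(\theta),\dots,p^{(g)}(\theta)$ in dimension $2N+2\le6k+4$. All of them are semialgebraic in $\theta$. By (3), each $\lambda_j/(2R)$ is a coordinate of $x$.

For a function $f$ that is $C^2$ near $\theta$, define the bilinear form
$$\partial_\theta f(\dot A,\dot B)=\frac{\partial^2}{\partial\alpha\,\partial\beta}\,f(A+\alpha\dot A,\ B+\beta\dot B)\Big|_{\alpha=\beta=0}.$$

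**Lemma 6.** Among the coordinates of the iterates of these $g$ iterations there are $gk^2$ functions $f_1,\dots,f_{gk^2}$, smooth near $\theta=0$, whose forms $\partial_0f_j$ are a basis of $\mathcal W$.

*Proof.* Let $p^{(q)}$ enter, and apply (4) and Lemma 4 with $\eta=1/4$. The points of the groups $Y_{q'}$, $q'\ne q$, are removed at times within $1/4$ of $1$. Clock $i$ is removed at a time within $1/4$ of $i+2$. Nothing else is removed. So clock $i$ leaves at iterate number $(g-1)w+i+1$.

Fix $0\le i<k$ and consider this iterate. The unknowns are $t$ and the values $\lambda_j$ on $Y_q$, on $Z$ and on the clocks after $i$. They satisfy the equations (4) for these indices and for clock $i$. At $\theta=0$ this square linear system is nonsingular, so its solution is smooth near $0$.

At $\theta=0$ the vector $\lambda_X$ equals $\Lambda_i=((m-i)_+)_{m=1}^k$. The matrix $\Lambda=[\Lambda_0\ \cdots\ \Lambda_{k-1}]$ is triangular with unit diagonal. The equations for $Z$ and $Y_q$ read
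$$\lambda_Z=\mathbf 1+A_q\lambda_{Y_q},\qquad \lambda_{Y_q}=\mathbf 1+B_q\lambda_X+A_q^T\lambda_Z .$$
Differentiate the first with respect to $A$ at $A=0$, and then the second with respect to $B$ at $B=0$. This gives $\partial_0\lambda_Z=\dot A_q\dot B_q\Lambda_i$. Since $\Lambda$ is invertible, the entries of $\lambda_Z/(2R)$, over all $i$ and $q$, are the required functions. ∎

**Theorem 2.** Let $n$ be sufficiently large and $n^2\le M\le n^{5/2}$. For every implementation with memory $M$ in the sense of Definition 2, some iteration in $\mathbb R^n$ costs
$$\Omega\big((n^5/M)^{\omega/3}\big)$$
operations, with an absolute implied constant. For $M=O(n^2)$ this is $\Omega(n^\omega)$.

*Proof.* Let $k$ be the largest even integer with $6k+4\le n$. Put $g=\lceil32M/k^2\rceil$ and $w=\lfloor k/g\rfloor$. For large $n$ we have $g\le k$, and therefore $w\ge k/(2g)\ge k^3/(128M)$. Pad the instance above with zero coordinates. Suppose that every iteration costs at most $T$.

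The $g$ runs of the tree share the inputs $\mathcal S(\theta)$ and $\mu(\mathcal S(\theta))$. For large $n$, their total number of inputs is thus at most
$$n^2+M+gn\le gk^2/8 .$$

All inputs and intermediate values are semialgebraic functions of $\theta$. So every $\theta$ outside a nowhere dense subset of $\Theta$ has a neighborhood with two properties: each run follows a fixed path, and each value on it is $C^2$ and either identically zero or nowhere zero. Fix such a $\theta$.

We follow the second-order terms through the computation, as in Strassen (1973). The operator $\partial_\theta$ is linear and vanishes on constants. For a product,
$$\partial_\theta(yz)=y\,\partial_\theta z+z\,\partial_\theta y+y_A(\dot A)\,z_B(\dot B)+z_A(\dot A)\,y_B(\dot B),$$
where subscripts denote partial differentials at $\theta$. So a multiplication introduces at most two new rank-one forms. Applying the same identity to $y=(y/z)\cdot z$ and to $y=\sqrt y\cdot\sqrt y$ shows this for divisions and nonzero square roots. Values that vanish identically contribute nothing.

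Hence all the forms $\partial_\theta f_j$ lie in $\mathcal R_\theta+\mathcal I_\theta$. Here $\mathcal R_\theta$ is spanned by at most $2gT$ rank-one forms, and $\mathcal I_\theta$ is spanned by the forms of the inputs. Since $\dim\mathcal I_\theta\le gk^2/8$, there is a subspace $V_\theta\subseteq\mathbb R^{gk^2}$ of codimension $\lfloor gk^2/8\rfloor$ such that
$$\sum_ja_j\,\partial_\theta f_j\in\mathcal R_\theta\qquad\text{for all }a\in V_\theta .$$

Now let $\theta\to0$ through such points. By compactness of the Grassmannian, we may assume that $V_\theta$ converges. By Lemma 6, the forms $\partial_\theta f_j$ converge to a basis of $\mathcal W$. So the spaces $\{\sum_ja_j\partial_\theta f_j: a\in V_\theta\}$ converge to a subspace of $\mathcal W$ of codimension $\lfloor gk^2/8\rfloor$ and border rank at most $2gT$. Lemma 5 gives
$$T\ge\frac14\Big(\frac{k^2w}{4}\Big)^{\omega/3}\ge\frac14\Big(\frac{k^5}{512M}\Big)^{\omega/3}. \qquad ∎$$

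*Remark.* The selection rule cannot help, since $p$ is the only uncovered point of $\mathcal P=\mathcal S\cup\{p\}$. The proof is also unchanged if $\mu$ sees all $g$ candidate entering points, provided it is not told which one will enter.

## 6 A lower bound via cliques

Theorem 2 does not cover implementations that skip the intermediate iterates, use finite precision, or have a larger polynomial memory. For these we give a conditional bound. The model is now a word RAM with words of $O(\log n)$ bits.

**Lemma 7.** From a graph on $k$ vertices one can construct, in time $O(k^3)$, a support set $\mathcal S\subseteq\mathbb R^{6k+2}$ with $k$ marked points, such that the following holds. For any set $V$ of vertices one can construct, in time $O(k^2)$, an uncovered point $p$ whose iteration removes a marked point if and only if $V$ contains a triangle. All coordinates are integers of $O(\log k)$ bits.

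*Proof.* Assume $k\ge3$. Let $\Gamma$ be the adjacency matrix and $\chi$ the indicator vector of $V$. Put $\varepsilon=k^{-C}$, where $C$ is a large integer constant. We write $O^*(\varepsilon^m)$ for a quantity bounded by $\varepsilon^m$ times a polynomial in $k$ that does not depend on $C$.

*The construction.* For each vertex $i=1,\dots,k$ there are six indices. The points with index $z_i$ are the marked ones.

| index | $b$ | $c$ |
|---|---|---|
| $(i,\sigma)$, for $\sigma=-1,0,1$ | $3i+\sigma$ | $\chi_i$ |
| $y_i$ and $y_i'$ | $1$ | $1-\chi_i$ |
| $z_i$ | $(k+\frac12)\varepsilon^2$ | $-k\varepsilon^2(1-\chi_i)$ |

Put $\kappa_{\pm1}=1$ and $\kappa_0=-2$. Let $G=I+E$, where $E$ is symmetric and is zero apart from the entries
$$E_{y_j,(i,\sigma)}=-\varepsilon\Gamma_{ji}\kappa_\sigma,\qquad E_{z_l,(i,\sigma)}=k\varepsilon^2\Gamma_{li}\kappa_\sigma,\qquad E_{z_l,y_j}=-E_{z_l,y_j'}=\varepsilon\Gamma_{lj}$$
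and their transposes. Take $\tau=3k+2$ and $K=10k^2$. Let the $u_j$ be the columns of $G^{1/2}$, and let $v=G^{-1/2}c$.

We replace the coordinates in (2) by multiples of $\varepsilon^3$ that approximate them to within $O^*(\varepsilon^3)$. The binomial series for $(I+E)^{\pm1/2}$ up to the quadratic term is accurate enough. So $\mathcal S$ costs $O(k^3)$ time and $p$ costs $O(k^2)$. Scaling by $\varepsilon^{-3}$ gives integer coordinates and does not change which points are removed.

Before scaling, the rounded points have the form (2) for data that differ from $G,b,c$ by $O^*(\varepsilon^3)$. The first two conditions of (1) hold for large $C$, and we check the third below. By (4), every present index $j$ satisfies
$$\lambda_j=b_j-tc_j-(E\lambda)_j+O^*(\varepsilon^3). \tag{5}$$

*The weights.* Since $E\lambda=O^*(\varepsilon)$, we have $\lambda_{z_l}=O^*(\varepsilon)$ at all times. Lemma 4 gives $\lambda_{(i,\sigma)}=(3i+\sigma-\chi_it)_++O^*(\varepsilon)$. Hence
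$$\sum_\sigma\kappa_\sigma\lambda_{(i,\sigma)}=\varphi_i(t)+O^*(\varepsilon),\qquad\text{where }\ \varphi_i(t)=\chi_i\,(1-|t-3i|)_+ .$$
At any time at most one $\varphi_i$ is nonzero, and all of them vanish for $t\le2$.

While $y_j$ and $y_j'$, respectively, are present, (5) gives
$$\lambda_{y_j}=1-(1-\chi_j)t+\varepsilon\sum_i\Gamma_{ji}\varphi_i(t)+O^*(\varepsilon^2),\qquad \lambda_{y_j'}=1-(1-\chi_j)t+O^*(\varepsilon^2).$$
If $j\in V$, neither point is removed. If $j\notin V$, both are removed before time $2$, and by Lemma 4 both values equal $(1-t)_++O^*(\varepsilon^2)$ at all times. In either case,
$$\lambda_{y_j}-\lambda_{y_j'}=\varepsilon\chi_j\sum_i\Gamma_{ji}\varphi_i(t)+O^*(\varepsilon^2).$$
Substituting into (5), we find that while $z_l$ is present,
$$\frac{\lambda_{z_l}}{\varepsilon^2}=k+\frac12+k(1-\chi_l)t-\sum_i\varphi_i(t)\Big(k\Gamma_{li}+\sum_{j\in V}\Gamma_{lj}\Gamma_{ji}\Big)+O^*(\varepsilon). \tag{6}$$
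We take $C$ so large that the error in (6) is less than $1/4$.

The same substitutions apply, without Lemma 4, to the solution of (4) with $t=0$ and all indices present. They show that its entries are $3i+\sigma+O^*(\varepsilon)$, $1+O^*(\varepsilon^2)$ and $(k+\frac12)\varepsilon^2+O^*(\varepsilon^3)$. These are positive, which is the third condition of (1).

*Case 1: $V$ contains a triangle $\{i,j,l\}$.* The iteration reaches time $t=3i$. At that time the right side of (6) is at most $-\frac12+\frac14<0$. So $z_l$ has been removed.

*Case 2: $V$ contains no triangle.* Suppose $\varphi_i(t)\ne0$, so that $i\in V$ and $t>2$. If $l\in V$, one of the two terms in the large parentheses of (6) vanishes, and their sum is at most $k$. If $l\notin V$, their sum is at most $2k\le kt$. In both cases, and also when all $\varphi_i$ vanish, the right side of (6) is at least $\frac12-\frac14>0$. So no marked point is removed. ∎

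The *combinatorial clique hypothesis* states that no combinatorial algorithm detects an $\ell$-clique in a $k$-vertex graph in time $O(k^{\ell-\delta})$, for any fixed $\ell\ge3$ and $\delta>0$ (see Abboud et al. 2015). As usual, "combinatorial" is an informal term that excludes Strassen-like matrix multiplication. The first assertion of the next theorem does not depend on this term. Using large cliques to outweigh preprocessing is a standard device for dynamic problems; see Jin and Xu (2022).

**Theorem 3.** Consider points of $\mathbb R^n$ with integer coordinates of $O(\log n)$ bits. Suppose an algorithm preprocesses a support set in time $P(n)$ and then, given an uncovered point, returns the next support set in time $T(n)$. Then, for every fixed $\ell\ge4$, an $\ell$-clique in a $k$-vertex graph can be detected in time
$$O\big(P(n)+k^{\ell-3}(T(n)+k^2)\big),\qquad n=6k+2 .$$
In particular:

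(a) if $P(n)=O(n^3)$ and $T(n)=O(n^2)$, then $4$-cliques can be detected in time $O(k^3)$;

(b) under the combinatorial clique hypothesis, no combinatorial algorithm has polynomial $P(n)$ and $T(n)=O(n^{3-\delta})$ with $\delta>0$.

*Proof.* Construct the support set of Lemma 7 and preprocess it. For each clique on $\ell-3$ vertices, let $V$ be its set of common neighbors. Run the algorithm on the corresponding point $p$, and then undo its writes to memory in time $O(T(n))$. The graph has an $\ell$-clique exactly when one of these iterations removes a marked point.

For (a), take $\ell=4$. For (b), take $\ell$ larger than the degree of $P$, and note that the reduction uses only classical matrix arithmetic. ∎

## 7 A subcubic implementation

The bound of Theorem 2 cannot be raised to $n^3$. This follows from the known technique of postponing rank-one updates (Beling and Megiddo 1998; Sankowski 2004; van den Brand 2021). We include the short argument.

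**Proposition 1.** All the iterates of an iteration can be computed from $\mathcal S$ and $p$ in $O(n^{2.53})$ arithmetic operations and comparisons.

*Proof.* Step 2 needs a constant number of matrix products and inversions, which cost $n^{\omega+o(1)}$. In Step 3, write $x=\sum_j\lambda_jp_j+tp$, now with unscaled weights. The conditions on $x$ are
$$2p_j^Tx+\nu=\|p_j\|^2\quad(p_j\in\mathcal S'),\qquad \sum_j\lambda_j=1-t,$$
for some scalar $\nu$. The set $\mathcal S'$ is affinely independent and never empty, so this linear system in $(\lambda,\nu)$ is nonsingular. At the start we compute the products $p^Tp_j$, the inverse $J$ of the system matrix, and the solution in the form $y-tz$.

Given $y$ and $z$, a search takes $O(n)$ operations. It consists of a ratio test and of solving $2p^Tx+\nu=\|p\|^2$ for $t$. Removing $p_j$ amounts to the updates
$$y\leftarrow y-\frac{y_j}{J_{jj}}J_{\cdot j},\qquad z\leftarrow z-\frac{z_j}{J_{jj}}J_{\cdot j},\qquad J\leftarrow J-\frac{J_{\cdot j}J_{j\cdot}}{J_{jj}} .$$
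Here $J_{jj}\ne0$ because the smaller system is also nonsingular.

Each removal needs just one column of the symmetric matrix $J$. So we keep the rank-one terms in a list, and subtract them all by one rectangular matrix product after every $\lceil n^\gamma\rceil$ removals. A column then costs $O(n^{1+\gamma})$. At the end, one matrix product converts the weights into the iterates. The total cost is
$$n^{\omega+o(1)}+O(n^{2+\gamma})+n^{1-\gamma+\omega(1,\gamma,1)+o(1)},$$
where $\omega(1,\gamma,1)$ is the exponent of multiplying an $n\times n^\gamma$ by an $n^\gamma\times n$ matrix. Take $\gamma=0.53$ and use $\omega(1,0.53,1)<2.06$ (Le Gall and Urrutia 2018). ∎

Newer rectangular bounds, such as those of OpenAI (2026b), lower the exponent towards $5/2$. Whether $n^{\omega+o(1)}$ operations suffice with quadratic memory remains open.

Some limit on memory is necessary in Theorem 2. Suppose that $J$, and the combinations of the points $p_j$ given by its columns, are tabulated for every subset $\mathcal S'$ of $\mathcal S$. After $O(n^2)$ initial work, each search and each iterate then costs $O(n)$. With exponential memory a whole iteration thus takes $O(n^2)$ operations, which is optimal by Theorem 1.
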